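\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Joint Reliability Densities of Untruncated Max-log-map (MLM) Detectors on Binary ISI Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max-log-map (MLM) detector is a standard source of soft outputs on intersymbol interference (ISI) channels. Lim and Kav\v{c}i\'c obtained the joint distribution function of $n$ of its outputs after truncating the detector. We remove the truncation and obtain densities. For binary signaling in nondegenerate Gaussian noise, the joint law splits into finitely many parts, one for each pattern of exact ties among the reliabilities. The density of each part is an expectation of a nonsingular Gaussian density, evaluated at an explicit point and restricted to an explicit event. This holds for every finite impulse response, spectral nulls included, and for every input distribution. It also holds for infinite impulse responses with $\sum_i i|h_i|<\infty$ and no spectral null, if the noise covariance is bounded below. The proof inverts the detector away from ties and shows that the inverse preserves volume.

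For the channels $1\pm D^d$ with white noise, i.i.d.\ uniform inputs and no a priori information, we also remove the need for Monte-Carlo evaluation. The marginal distribution is a single integral of explicit functions, and the joint law is determined by a finite matrix product.
\end{abstract}

\section{Introduction}

Coded systems on intersymbol interference (ISI) channels need a reliability for each detected symbol. The max-log-map (MLM) detector supplies one by comparing the best path with the best path that reverses the symbol~\cite{Fos}. Few exact results on its statistics are available. Exact error probabilities are known for certain convolutional codes~\cite{Lent,Boch}. The Viterbi error rate on the duobinary channel has been written as a series of multiple integrals~\cite{Mert}. Approximate reliability densities appear in~\cite{Reg}.

The closest work is that of Lim and Kav\v{c}i\'c~\cite{LK}, and we know of no later improvement of it. They consider a finite impulse response (FIR) channel, and a detector that is truncated to $m$ symbols on each side of the instant of interest. Their Theorem~1 gives the joint distribution function at $n$ instants as the average of a Gaussian distribution function over the data and $2mn$ auxiliary Gaussian variables. That formula degenerates as the window grows. By their Proposition~3, its Gaussian covariance is zero once every instant is within distance $m$ of another. The integrand is then an indicator, as in a direct simulation. They also ask for an extension to infinite impulse response (IIR) filters.

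In this paper we treat the \emph{untruncated} detector, under the noise conditions of Section~\ref{sec:mlm}. Theorem~\ref{thm:main} gives the complete joint law at any $n$ instants, namely the density of its absolutely continuous part and the density of each singular part. The Gaussian in the formula has dimension at most $n$ and is never degenerate. The theorem covers all FIR channels, arbitrary input distributions and a priori values. It covers IIR channels with $\sum_i i|h_i|<\infty$ and no spectral null, when the noise covariance is bounded below. Corollary~\ref{cor:ties} says exactly when singular parts occur. For white noise and i.i.d.\ uniform inputs without a priori values, Theorem~\ref{thm:dicode} gives closed forms for the dicode, PR1 and PR4 channels. These are three of the four channels evaluated by Monte-Carlo in~\cite{LK}.

Theorem~\ref{thm:main} also applies to a finite window shared by the $n$ instants, which for $n=1$ is the detector of~\cite{LK}. For $n\ge2$ that detector uses a separate window at each instant, and Remarks~\ref{rem:slide} and~\ref{rem:slide2} state what carries over. Unlike~\cite{LK}, we exclude degenerate noise.

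\textbf{Notation}: We fix instants $T=\{t_1<\dots<t_n\}$ and write $Y_T=(Y_{t_1},\dots,Y_{t_n})$, and similarly for other sequences. Matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The indicator of an event is $\ind\{\cdot\}$, the standard Gaussian distribution function is $\Phi$, and $D$ is the delay operator.

\section{The MLM Algorithm}\label{sec:mlm}

The channel is
\[
Z_t=\sum_{i\ge0}h_iA_{t-i}-W_t,\qquad h\ne0,\qquad \sum_i i|h_i|<\infty .
\]
Its frequency response is $H(\omega)=\sum_k h_ke^{\mathrm{i}k\omega}$. It is FIR with memory $\ell\ge1$ if $h_\ell$ is the last nonzero coefficient. The inputs $A_t\in\{\pm1\}$ and the a priori values $\lambda_t\in\R$ given to the detector may have any joint distribution. The noise $W$ is a zero-mean Gaussian sequence independent of them, with $\sigma^2=\sup_t\E W_t^2<\infty$. Throughout, we assume at least one of the following.
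\begin{itemize}
\item[(N1)] $W$ is stationary, with a spectral density whose logarithm is integrable.
\item[(N2)] For some $\kappa>0$, $\Var(\sum_tu_tW_t)\ge\kappa\|u\|^2$ for all finitely supported $u$.
\end{itemize}

We use the matched filter form of the path metric~\cite{Ung}. Put
\[
Y_t=\lambda_t+\frac{2}{\sigma^2}\sum_ih_iZ_{t+i},\qquad
V_t=-\frac{2}{\sigma^2}\sum_ih_iW_{t+i},\qquad
J_k=\frac1{\sigma^2}\sum_ih_ih_{i+k}.
\]
Then $Y-V$ is a function of $(A,\lambda)$, and $\sum_{k\ge1}k|J_k|<\infty$. There is also a constant $v>0$ with
\begin{equation}\label{eq:pred}
\Var(V_t\mid V_s,\ s<t)\ge v^2\quad\text{for all }t.
\end{equation}
To see this, recall the Kolmogorov--Szeg\H{o} formula~\cite{Roz}: a stationary sequence with spectral density $f$ has one-step prediction variance $\exp(\frac1{2\pi}\int_{-\pi}^{\pi}\log f)$. The function $\log|H|$ is integrable, because $H$ is the boundary value of a nonzero bounded analytic function. This gives \eqref{eq:pred} under (N1). Under (N2), each linear combination of the $V_t$ has at least the variance that it has for white noise of variance $\kappa$, so \eqref{eq:pred} holds again. In particular, every finite set of the $V_t$ has a nonsingular covariance matrix.

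A \emph{window} is a finite interval $I\subset\Z$, together with fixed boundary symbols outside $I$. A \emph{candidate} is a sequence $a\in\{\pm1\}^{\Z}$ with those boundary symbols. Its score is
\[
\Sc_I(a)=\frac12\sum_{j\in I}Y_ja_j-\sum_{j<k:\ \{j,k\}\cap I\ne\emptyset}J_{k-j}\,a_ja_k .
\]
Up to a constant, this is the a priori term minus $1/(2\sigma^2)$ times the squared Euclidean distance of the candidate's output from $Z$. The MLM output at $t\in I$ is
\[
L_t^I=\max_{a:\,a_t=1}\Sc_I(a)-\max_{a:\,a_t=-1}\Sc_I(a).
\]
Its sign is the decision $B_t$, and its absolute value is the reliability $R_t$. The $m$-truncated detector of~\cite{LK} has $I=[t-m,t+m]$, boundary symbols $1$ and $\lambda=0$. The statistic in \cite[Theorem 1]{LK} equals $-\sigma^2A_tL_t^I/2$.

\begin{defn}
For $T\subseteq I$, the \emph{table} of the window is the function
\[
\psi^I(\beta)=\max_{a:\,a_T=\beta}\Sc_I(a)-\frac12\sum_{i=1}^nY_{t_i}\beta_i+\mathrm{const},\qquad \beta\in\{\pm1\}^n,
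\]
with the constant chosen so that $\psi^I(1,\dots,1)=0$. For any $\psi:\{\pm1\}^n\to\R$ and $y\in\R^n$, put
\[
e_y(\beta)=\psi(\beta)+\frac12\sum_iy_i\beta_i,\qquad
\Lambda_i(y;\psi)=\max_{\beta:\,\beta_i=1}e_y(\beta)-\max_{\beta:\,\beta_i=-1}e_y(\beta).
\]
\end{defn}

The table depends only on the $Y_j$ with $j\in I\setminus T$, and $L_T^I=\Lambda(Y_T;\psi^I)$.

Call an instant $j$ \emph{strong} if $|Y_j|>\Theta$, where $\Theta=4\sum_{k\ge1}|J_k|$. Put $\theta=2\Phi(-\Theta/v)$ and $I_m=[t_1-m,t_n+m]$. For an FIR channel, let $M$ be the least $m$ for which $I_m$ contains $\ell$ consecutive strong instants before $t_1$, and also $\ell$ consecutive strong instants after $t_n$.

\begin{pro}\label{pro:limit}
Almost surely, $\psi^I$ converges to a limit $\psi$ as $I\uparrow\Z$, uniformly in the boundary symbols. For an FIR channel, $\psi^I=\psi$ whenever $I\supseteq I_M$, and
\begin{equation}\label{eq:tail}
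\Pr\{M>m\}\le2(1-\theta^\ell)^{\lfloor m/\ell\rfloor}.
\end{equation}
\end{pro}

The proof is in the Appendix. It defines the \emph{untruncated} outputs $L_t=\lim_IL_t^I$, which satisfy $L_T=\Lambda(Y_T;\psi)$.

\section{Key Observation and Main Result}

We first invert the map $\Lambda$. We then state the main result and describe how to evaluate it.

\subsection{Key observation}

The map $\Lambda$ is not injective. For example, if $\psi(\beta)=\beta_1\beta_2/2$, both outputs equal $y_1+y_2$ on the square $[-1,1]^2$. Away from ties, however, it has an explicit inverse.

Call $x\in\R^n$ \emph{generic} if the numbers $|x_i|$ are nonzero and distinct. For generic $x$, number the coordinates so that $|x_1|<\dots<|x_n|$, and put $b_i=\sgn x_i$. Define $y^*=y^*(x;\psi)$ successively for $j=1,\dots,n$ by
\begin{equation}\label{eq:inv}
\begin{split}
y_j^*&=x_j-\mu_j(1)+\mu_j(-1),\\
\mu_j(\alpha)&=\max_{\beta_1,\dots,\beta_{j-1}}\Big[\psi(\beta_1,\dots,\beta_{j-1},\alpha,b_{j+1},\dots,b_n)+\frac12\sum_{i<j}y_i^*\beta_i\Big].
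\end{split}
\end{equation}
Thus the more reliable symbols are pinned to their decisions, and the less reliable ones are left free.

\begin{pro}[Key Observation]\label{pro:key}
For every $\psi:\{\pm1\}^n\to\R$ and every generic $x$, the equation $\Lambda(y;\psi)=x$ has the unique solution $y=y^*(x;\psi)$. Moreover, for every Borel function $g\ge0$,
\begin{equation}\label{eq:cov}
\int_{\R^n}g(y)\,\ind\{\Lambda(y;\psi)\text{ is generic}\}\,dy=\int_{x\text{ generic}}g\big(y^*(x;\psi)\big)\,dx .
\end{equation}
\end{pro}

\begin{proof}
With the numbering above, let
\[
\mathcal B_j=\{\beta:\beta_i=b_i\text{ for }i\ge j\},\qquad
\mathcal A_j=\{\beta:\beta_j=-b_j,\ \beta_i=b_i\text{ for }i>j\}.
\]
Then $\mathcal B_1=\{b\}$ and $\mathcal B_{j+1}=\mathcal B_j\cup\mathcal A_j$. By \eqref{eq:inv}, $y=y^*$ if and only if
\begin{equation}\label{eq:sys1}
\max_{\mathcal B_j}e_y-\max_{\mathcal A_j}e_y=|x_j|\quad\text{for all }j.
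\end{equation}
This system is equivalent to
\begin{equation}\label{eq:sys2}
e_y(b)-\max_{\mathcal A_j}e_y=|x_j|\quad\text{for all }j.
\end{equation}
Indeed, since $|x_j|>0$, either system implies by induction that $\max_{\mathcal B_j}e_y=e_y(b)$ for all $j$.

Assume \eqref{eq:sys2}. Then $b$ maximizes $e_y$. The set $\{\beta:\beta_j=-b_j\}$ contains $\mathcal A_j$ and is contained in $\bigcup_{i\ge j}\mathcal A_i$. The maximum of $e_y$ on it is therefore $e_y(b)-|x_j|$. Hence $\Lambda_j(y;\psi)=x_j$.

Conversely, assume $\Lambda(y;\psi)=x$. Every maximizer of $e_y$ has $j$th entry $b_j$, so $b$ is the maximizer and $\max_{\beta_j=-b_j}e_y=e_y(b)-|x_j|$. Let $\beta$ attain this maximum. If $\beta_i=-b_i$ for some $i>j$, then
\[
e_y(\beta)\le e_y(b)-|x_i|<e_y(b)-|x_j|,
\]
a contradiction. So $\beta\in\mathcal A_j$, and \eqref{eq:sys2} holds.

To prove \eqref{eq:cov}, split the generic vectors into the $2^nn!$ chambers on which the signs and the order are fixed. On one chamber, \eqref{eq:inv} is the restriction of a map of the form $y_j=x_j-\gamma_j(y_1,\dots,y_{j-1})$, with continuous functions $\gamma_j$. Such a map is a homeomorphism of $\R^n$, and it preserves Lebesgue measure by Fubini's theorem. By the first part, it carries the chamber onto the preimage of that chamber under $\Lambda$. Summing over the chambers gives \eqref{eq:cov}.
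\end{proof}

One step in this proof is known from spin glass theory: the cheapest reversal of a symbol cannot reverse a more reliable one~\cite[Proposition 5]{NS01}. Reliabilities are called flexibilities there. Tables like $\psi$, and ties caused by a shared reversal, appear in~\cite{ANS,NS21}. To our knowledge, the inverse \eqref{eq:inv} and the identity \eqref{eq:cov} are new.

\subsection{Expressions for the joint densities and error probabilities: Main result}

We treat three cases, each with its own set $I^*$.
\begin{itemize}
\item[(a)] The detector uses a fixed window $I\supseteq T$. Put $I^*=I$, and write $L,\psi$ for $L^I,\psi^I$.
\item[(b)] The detector is untruncated and the channel is FIR. Put $I^*=I_M$.
\item[(c)] The detector is untruncated, $H$ has no zero, and (N2) holds. Put $I^*=\Z$.
\end{itemize}
Let $\G$ be the $\sigma$-field generated by $A$, $\lambda$, $I^*$ and the $Y_j$ with $j\in I^*\setminus T$. Lemma~\ref{lem:gauss} below shows that $Y_T$ is conditionally Gaussian given $\G$, with a nonsingular covariance matrix $\mathbf K$. Let $\varphi$ be its conditional density. It is obtained by linear regression of $V_T$ on $V_{I^*\setminus T}$.

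\begin{defn}
Let $x\in\R^n$ have no zero entry. Group its indices into classes according to the value of $|x_i|$, and call the least index of each class its \emph{leader}. The \emph{pattern} of $x$ consists of this partition and the sign of each entry relative to the entry of its leader.
\end{defn}

A vector of a given pattern is determined by its leader entries, and these form a generic vector. For a nonempty set $C\subseteq\{1,\dots,n\}$, write $Y_C=(Y_{t_i})_{i\in C}$ and $L_C=(L_{t_i})_{i\in C}$. Define the following quantities:
\begin{itemize}
\item $\varphi_C$ is the Gaussian density of $Y_C$ given $\G$ and the $Y_{t_i}$ with $i\notin C$;
\item $\psi_C(\beta_C)=\max_{\beta_i,\ i\notin C}\big[\psi(\beta)+\frac12\sum_{i\notin C}Y_{t_i}\beta_i\big]$;
\item for generic $u\in\R^C$, the vector $Y^*(u)$ is $Y_T$ with $Y_C$ replaced by $y^*(u;\psi_C)$.
\end{itemize}

\begin{thm}\label{thm:main}
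In each of the cases (a)--(c), $L_T$ almost surely has no zero entry, and the following hold for every $a\in\{\pm1\}^n$.
\begin{itemize}
\item[i)] Let $\pi$ be a pattern with leader set $C$. For every Borel set $U\subseteq\R^C$ of generic vectors,
\[
\Pr\{A_T=a,\ L_T\text{ has pattern }\pi,\ L_C\in U\}=\int_Up_\pi(a,u)\,du,
\]
where
\begin{equation}\label{eq:main}
p_\pi(a,u)=\E\Big\{\varphi_C\big(y^*(u;\psi_C)\big)\,\ind\big\{A_T=a,\ \Lambda(Y^*(u);\psi)\text{ has pattern }\pi\big\}\Big\}.
\end{equation}
In particular, the absolutely continuous part of the law of $L_T$ has density
\begin{equation}\label{eq:ac}
p(x)=\E\,\varphi\big(y^*(x;\psi)\big).
\end{equation}
\item[ii)] The integrand in \eqref{eq:main} is at most $(\|\mathbf K^{-1}\|/2\pi)^{|C|/2}$. This quantity is bounded in cases (a) and (c). In case (b) under (N2), all its moments are finite.
\item[iii)] For $b\in\{\pm1\}^n$ and $r\in[0,\infty)^n$,
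\begin{equation}\label{eq:orth}
\Pr\{A_T=a,\ B_T=b,\ R_{t_i}>r_i\text{ for all }i\}=\E\Big\{\ind\{A_T=a\}\int_{\Omega(b,r)}\varphi(y)\,dy\Big\}.
\end{equation}
Here $\Omega(b,r)$ is the convex polyhedron given by
\[
\sum_{i\in S}b_iy_i>\max_{i\in S}r_i+\psi(b^S)-\psi(b),\qquad\emptyset\ne S\subseteq\{1,\dots,n\},
\]
and $b^S$ is $b$ with the entries in $S$ reversed.
\end{itemize}
\end{thm}

Taking $r=0$ and $b=-a$ in \eqref{eq:orth}, and summing over $a$, gives the probability that all $n$ decisions are wrong. The next result shows that the singular parts cannot be omitted.

\begin{cor}\label{cor:ties}
In case (b) or (c), suppose that $J_k\ne0$ for some $k\ge1$, and let $d=\gcd\{k\ge1:J_k\ne0\}$. For $s\ne t$, we have $\Pr\{R_s=R_t\}>0$ if and only if $d$ divides $t-s$. Hence $L_T$ has a density on $\R^n$ if and only if $t_1,\dots,t_n$ are distinct modulo $d$.
\end{cor}

Theorem~\ref{thm:main} and Corollary~\ref{cor:ties} are proved in Section~\ref{sec:proof}.

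\subsection{On computing the densities}

For an FIR channel, \eqref{eq:main} can be evaluated without storing the $2^n$ entries of the table.

\medskip\noindent\textbf{Procedure 1}: One Monte-Carlo trial for $p_\pi(a,u)$, in case (a) or (b).
\begin{enumerate}
\item Sample the data and the noise, and determine $I^*$.
\item Visit the leaders in order of increasing $|u_j|$. At leader $j$, pin the unvisited leaders to the signs of their entries in $u$, and set $Y_{t_j}=0$. Two Viterbi passes on $I^*$, with $a_{t_j}=\pm1$, give $\mu_j(1)-\mu_j(-1)$. Overwrite $Y_{t_j}$ by $u_j-\mu_j(1)+\mu_j(-1)$.
\item Run the MLM detector on the modified samples. If $A_T=a$ and the output has pattern $\pi$, return $\varphi_C$ evaluated at the new leader samples. Otherwise return $0$.
\end{enumerate}
\medskip

The trellis work is $O(n|I^*|2^\ell)$ operations per trial. The regression matrices depend on $I^*$, $T$ and $C$, but not on the data, so the data-dependent eigenvalue decomposition of~\cite{LK} is not needed. The trial is an unbiased estimate of the density. By part ii), its variance is bounded uniformly in $u$ in case (a), and in case (b) under (N2).

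\section{Proof of Theorem 1 and Further Comments}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

In case (b) we cannot simply condition on all samples outside $T$. For white noise and an FIR channel with a spectral null, $1/|H|^2$ is not integrable. Kolmogorov's interpolation criterion~\cite{Roz} then says that $V_t$ is determined by the other $V_s$. The random window $I_M$ avoids this.

\begin{lem}\label{lem:gauss}
In cases (a)--(c), $\psi$ is $\G$-measurable, and $Y_T$ is conditionally Gaussian given $\G$, with nonsingular covariance $\mathbf K$. The norm $\|\mathbf K^{-1}\|$ is constant in cases (a) and (c). In case (b) under (N2), all its moments are finite.
\end{lem}

\begin{proof}
Measurability of $\psi$ follows from its definition and Proposition~\ref{pro:limit}.

First let $I\supseteq T$ be a deterministic set. Given $(A,\lambda)$, the sequence $Y$ is a known translate of $V$. So, given $(A,\lambda,Y_{I\setminus T})$, the vector $Y_T$ is Gaussian, and its covariance $\mathbf K_I$ satisfies
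\begin{equation}\label{eq:var}
w^{\mathsf T}\mathbf K_Iw=\inf\Big\{\Var\Big(\sum_ju_jV_j\Big):\ u\text{ finitely supported in }I,\ u_T=w\Big\}.
\end{equation}
For finite $I$, this matrix is nonsingular by \eqref{eq:pred}. This settles case (a).

In case (b), the event $\{M=m\}$ is determined by $Y_{I_m\setminus T}$. On that event, conditioning on $\G$ is the same as conditioning on $(A,\lambda,Y_{I_m\setminus T})$. So the conditional law is Gaussian, with $\mathbf K=\mathbf K_{I_M}$.

Now assume (N2). Then
\begin{equation}\label{eq:conv}
\Var\Big(\sum_ju_jV_j\Big)\ge4\kappa\sigma^{-4}\|h*u\|^2 .
\end{equation}
In case (c), $\|h*u\|\ge\|u\|\min|H|$, and the minimum is positive because $H$ is continuous. So $\mathbf K=\mathbf K_{\Z}$ is nonsingular by \eqref{eq:var}.

In case (b), write $h(D)=h_\ell\prod_{i=1}^\ell(D-\zeta_i)$. Let $u$ be a complex sequence supported on $N$ consecutive instants, and let $u'=(D-\zeta)u$. On those instants,
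\[
u_j=\sum_{i=0}^{N-1}\zeta^iu'_{j+1+i}\quad\text{if }|\zeta|\le1,\qquad
u_j=-\sum_{i=0}^{N-1}\zeta^{-i-1}u'_{j-i}\quad\text{if }|\zeta|>1 .
\]
In both cases $\|u\|\le N\|u'\|$. Applying this $\ell$ times gives $\|h*u\|\ge|h_\ell|(N+\ell)^{-\ell}\|u\|$. By \eqref{eq:var} and \eqref{eq:conv},
\[
\|\mathbf K^{-1}\|\le\frac{\sigma^4}{4\kappa h_\ell^2}\,(|I_M|+\ell)^{2\ell}.
\]
The right side has finite moments of all orders, by \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\G_C$ be generated by $\G$ and the $Y_{t_i}$ with $i\notin C$. The table $\psi_C$ is $\G_C$-measurable. Maximizing first over the coordinates outside $C$ shows that
\[
L_C=\Lambda(Y_C;\psi_C).
\]
For $C=\{i\}$ this reads $L_{t_i}=Y_{t_i}+\psi_C(1)-\psi_C(-1)$. By Lemma~\ref{lem:gauss}, $L_{t_i}$ has a conditional density, so it is almost surely nonzero.

i) Let $\tilde Y(y)$ be $Y_T$ with $Y_C$ replaced by $y$. Given $\G_C$, the event in part i) has probability
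\[
\int_{\R^C}\varphi_C(y)\,\ind\{\Lambda(y;\psi_C)\in U\}\,\ind\big\{A_T=a,\ \Lambda(\tilde Y(y);\psi)\text{ has pattern }\pi\big\}\,dy .
\]
The integrand vanishes unless $\Lambda(y;\psi_C)$ is generic. By Proposition~\ref{pro:key}, applied to $\psi_C$, the integral equals
\[
\int_U\varphi_C\big(y^*(u;\psi_C)\big)\,\ind\big\{A_T=a,\ \Lambda(Y^*(u);\psi)\text{ has pattern }\pi\big\}\,du .
\]
Taking expectations and using Tonelli's theorem gives \eqref{eq:main}. If all classes are singletons, then $\Lambda(Y^*(u);\psi)=u$, so the pattern condition holds automatically. The vectors of any other pattern lie in a proper subspace. This proves \eqref{eq:ac}.

ii) The inverse covariance of $\varphi_C$ is a principal submatrix of $\mathbf K^{-1}$, so its determinant is at most $\|\mathbf K^{-1}\|^{|C|}$. The remaining claims follow from Lemma~\ref{lem:gauss}.

iii) The inequalities $b_i\Lambda_i(y;\psi)>r_i$ hold for all $i$ if and only if $e_y(b)-e_y(\beta)>r_i$ whenever $\beta_i\ne b_i$. Indeed, either condition makes $b$ the maximizer of $e_y$, and then $b_i\Lambda_i=e_y(b)-\max_{\beta_i\ne b_i}e_y(\beta)$. Since
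\[
e_y(b)-e_y(b^S)=\sum_{i\in S}b_iy_i+\psi(b)-\psi(b^S),
\]
the second condition says that $y\in\Omega(b,r)$. Conditioning on $\G$ gives \eqref{eq:orth}.
\end{proof}

\subsection{Ties and other comments}

\begin{proof}[Proof of Corollary \ref{cor:ties}]
Join distinct integers $i$ and $j$ when $J_{|i-j|}\ne0$. The components of this graph are the residue classes modulo $d$, and the score is a sum over the components.

Suppose that $s$ and $t$ lie in different components, and take $T=\{s,t\}$. Every $\psi^I$, and hence $\psi$, is a function of $\beta_1$ plus a function of $\beta_2$. So $L_T$ is $Y_T$ plus a $\G$-measurable vector. By Lemma~\ref{lem:gauss}, a tie has probability zero.

Suppose that they lie in one component, and let $\Gamma$ be a shortest path from $s$ to $t$. Only consecutive vertices of $\Gamma$ are joined. The sum $Q(\beta)$ of the pair terms within $\Gamma$ is therefore maximized by exactly two words $\pm b\in\{\pm1\}^\Gamma$. Every other word loses at least some $\eta>0$. Choose an interval $I'\supseteq\Gamma$ with $\sum_{i\in\Gamma}\sum_{j\notin I'}|J_{|i-j|}|<\eta/8$. Consider the event
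\[
Y_j>\Theta\ \text{ for all }j\in I'\setminus\Gamma,\qquad
\sum_{i\in\Gamma}\Big|\frac{Y_i}2-\sum_{j\in I'\setminus\Gamma}J_{|i-j|}\Big|<\frac\eta8 .
\]
It describes a nonempty open set of values of $Y_{I'}$, so it has positive probability by \eqref{eq:pred}.

On this event, take any window $I\supseteq I'$. Every maximizer with $a_\Gamma=\beta$ equals $1$ on $I'\setminus\Gamma$, since reversing one symbol changes the pair terms by at most $\Theta$. So $\max_{a_\Gamma=\beta}\Sc_I(a)$ differs from $Q(\beta)$ plus a constant by less than $\eta/4$. The two words $\pm b$ still beat all others. They differ at both $s$ and $t$, so $|L_s^I|=|L_t^I|$. Letting $I\uparrow\Z$ gives $R_s=R_t$.

For the last claim, a tie of positive probability puts mass on a Lebesgue null set. If all ties have probability zero, only the part \eqref{eq:ac} remains.
\end{proof}

\begin{rem}[Separate windows]\label{rem:slide}
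Let the channel be FIR, and apply Proposition~\ref{pro:limit} to each instant separately. The $m$-truncated outputs at $T$ then equal the untruncated ones outside an event of probability at most $2n(1-\theta^\ell)^{\lfloor m/\ell\rfloor}$. So Theorem~\ref{thm:main} identifies the total variation limit of the laws in~\cite{LK}. The constant $\theta$ depends on the noise level. For finite $m$, condition as in case (a) on an interval containing all $n$ windows. Then \eqref{eq:orth} remains exact once $\Omega(b,r)$ is replaced by the set of values of $Y_T$ that produce the event. We do not claim \eqref{eq:main} for separate windows.
\end{rem}

\begin{rem}[Modulation codes]
In case (a), some candidates may be forbidden, provided that each $a_{t_i}$ can still take both values. We drop the normalization of the table, which may now equal $-\infty$. The proof of Proposition~\ref{pro:key} is unchanged on chambers where all maxima in \eqref{eq:inv} are finite. By \eqref{eq:sys2}, the other chambers have no preimage. So \eqref{eq:main} holds with the integrand set to zero on those chambers.
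\end{rem}

\section{Explicit Computations}

In this section the noise is white, the inputs are i.i.d.\ uniform, and $\lambda=0$. We treat the dicode channel $1-D$. Multiplying $A_t$, $Z_t$ and $L_t$ by $(-1)^t$ converts $1+D$ into $1-D$, and $1\pm D^d$ consists of $d$ independent interleaved copies of $1\pm D$. The untruncated results therefore cover all these channels, including PR1 ($1+D$) and PR4 ($1-D^2$).

\subsection{Difference metrics}

We use the difference metric recursion of Ferguson~\cite{Fer}. After subtracting $Z_s^2$ and dividing by $4$, the squared distance of a branch at time $s$ is $0$ if $a_s=a_{s-1}$. It is $1-Z_s$ for an upward transition and $1+Z_s$ for a downward one.

Let $F_s$ be the least cost up to time $s$ with $a_s=-1$, minus that with $a_s=1$. Let $G_s$ be the least cost after time $s$ with $a_s=1$, minus that with $a_s=-1$. The Viterbi updates give
\begin{equation}\label{eq:clamp}
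F_s=c_{Z_s}(F_{s-1}),\qquad G_{s-1}=c_{Z_s}(G_s),\qquad L_t=\frac2{\sigma^2}(F_t-G_t),
\end{equation}
where
\[
c_z(x)=\min(x,z+1)-\min(0,x+1-z)=\min\big(\max(x,z-1),z+1\big).
\]
The $m$-truncated detector starts from $F_{t-m-1}=+\infty$ and $G_{t+m+1}=-\infty$. An instant $s$ is strong when $|Z_s-Z_{s+1}|>2$, and then both compositions of $c_{Z_s}$ and $c_{Z_{s+1}}$ are constant. So $F_t$ and $G_t$ almost surely stop changing as $m$ grows, and \eqref{eq:clamp} holds for the untruncated detector, which we denote by $m=\infty$.

\subsection{Marginal and joint distributions}

For $x\in\R$, write $\Phi_j=\Phi((x+j)/\sigma)$ and define
\[
\mathbf N=\frac12\begin{bmatrix}\Phi_1-\Phi_{-1}&\Phi_{-1}-\Phi_{-3}\\ \Phi_3-\Phi_1&\Phi_1-\Phi_{-1}\end{bmatrix},\qquad
q=\frac12\begin{bmatrix}\Phi_{-3}+\Phi_{-1}\\ \Phi_{-1}+\Phi_1\end{bmatrix},\qquad
\begin{bmatrix}f^{(m)}_1(x)\\ f^{(m)}_{-1}(x)\end{bmatrix}=\sum_{k=0}^m\mathbf N^kq .
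\]
The matrix $\mathbf N$ is nonnegative with row sums below $1/2$. For $m=\infty$ the sum is therefore $(\mathbf I-\mathbf N)^{-1}q$, and we drop the superscript. Explicitly,
\begin{equation}\label{eq:f}
f_1(x)=\frac{(2-\Phi_1+\Phi_{-1})(\Phi_{-3}+\Phi_{-1})+(\Phi_{-1}-\Phi_{-3})(\Phi_{-1}+\Phi_1)}{(2-\Phi_1+\Phi_{-1})^2-(\Phi_{-1}-\Phi_{-3})(\Phi_3-\Phi_1)} .
\end{equation}

For the joint law, cut $\R$ at finitely many thresholds into left-open, right-closed cells, numbered in increasing order. Let $[x]$ be the number of the cell containing $x$, and let $f_a[i]$ be the increment of $f_a$ over cell $i$. Put $\bar c_z(i)=\min(\max(i,[z-1]),[z+1])$. A \emph{state} is a triple $(a,i,j)$ consisting of a sign and two cells. Define two vectors and a matrix, indexed by states:
\[
w_-(a,i,j)=\tfrac12f_a[i],\qquad w_+(a,i,j)=f_{-a}[j],
\]
\[
\mathbf P\big((a,i,j),(a',i',j')\big)=\tfrac12\Pr\{i'=\bar c_Z(i),\ j=\bar c_Z(j')\},\qquad Z\sim\mathcal N(a'-a,\sigma^2).
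\]
Since $\bar c_z(i)$ is nondecreasing in $z$, each entry of $\mathbf P$ is half the Gaussian probability of an interval. The finite endpoints of these intervals are thresholds shifted by $\pm1$.

\begin{thm}\label{thm:dicode}
Consider the dicode channel with white noise, i.i.d.\ uniform inputs and $\lambda=0$.
\begin{itemize}
\item[i)] For $0\le m\le\infty$, the $m$-truncated output satisfies
\[
\Pr\{L_t\le r\mid A_t=a\}=\int_{\R}f_a^{(m)}\Big(\frac{\sigma^2r}2-x\Big)\,df_a^{(m)}(x).
\]
This differs from its value at $m=\infty$ by at most $2^{-m}$, for all $r$ and $\sigma$. The untruncated symbol error probability is $\int f_1(-x)\,df_1(x)$.
\item[ii)] Let $m=\infty$. Let $\mathcal S_1,\dots,\mathcal S_n$ be sets of states, with diagonal indicator matrices $\mathbf D_1,\dots,\mathbf D_n$. Then
\begin{equation}\label{eq:prod}
\Pr\big\{(A_{t_k},[F_{t_k}],[G_{t_k}])\in\mathcal S_k\text{ for all }k\big\}
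=w_-^{\mathsf T}\mathbf D_1\mathbf P^{t_2-t_1}\mathbf D_2\cdots\mathbf P^{t_n-t_{n-1}}\mathbf D_nw_+ .
\end{equation}
\end{itemize}
\end{thm}

With $2n$ thresholds, \eqref{eq:prod} gives the joint distribution function of $(F_T,G_T)$ as a rational function of finitely many values of $\Phi$. The matrices have order at most $2(2n+1)^2$. By \eqref{eq:clamp}, this determines the law of $L_T$.

\begin{proof}
i) We have $c_z(y)\le x$ exactly when either $z\le x-1$, or $x-1<z\le x+1$ and $y\le x$. Given $A_s$, the symbol $A_{s-1}$ is uniform. Given both, $Z_s$ is $\mathcal N(A_s-A_{s-1},\sigma^2)$ and independent of $F_{s-1}$, whose conditional law depends only on $A_{s-1}$. So the vector with entries $\Pr\{F_s\le x\mid A_s=a\}$, $a=1,-1$, evolves by $f\mapsto q+\mathbf Nf$. It starts at zero and makes $m+1$ steps. Hence $f_a^{(m)}$ is the distribution function of $F_t$ given $A_t=a$. The case $m=\infty$ follows by taking limits.

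Next, $-G_{s-1}=c_{-Z_s}(-G_s)$ and $-Z_s=A_{s-1}-A_s+W_s$. This is the same recursion in reversed time, with the same starting value and number of steps. Given $A_t$, the variables $F_t$ and $-G_t$ use disjoint sets of inputs and noise samples. They are therefore conditionally independent with the same law, which gives the convolution formula.

The difference $f-f^{(m)}=\mathbf N^{m+1}f$ has entries in $[0,2^{-m-1}]$. Replacing the two factors of the convolution one at a time gives the bound $2^{-m}$.

For $m=\infty$, the symmetry $(A,W)\mapsto(-A,-W)$ gives $f_{-1}(x)=1-f_1(-x)$. This yields the error probability. It also shows that $G_t$, given $A_t=a$, has distribution function $f_{-a}$.

ii) Since $[\cdot]$ is nondecreasing, $[c_z(x)]=\bar c_z([x])$. So the states on $[t_1,t_n]$ equal a given sequence $(a_s,i_s,j_s)$ exactly when $A_s=a_s$ throughout and
\[
[F_{t_1}]=i_{t_1},\qquad[G_{t_n}]=j_{t_n},\qquad
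\big(i_s,j_{s-1}\big)=\big(\bar c_{Z_s}(i_{s-1}),\bar c_{Z_s}(j_s)\big)\quad(t_1<s\le t_n).
\]
Given the inputs on $[t_1,t_n]$, these $t_n-t_1+2$ events are independent. The probability of the sequence is thus the product of one entry of $w_-$, the successive entries of $\mathbf P$, and one entry of $w_+$. Summing over the permitted sequences gives \eqref{eq:prod}.
\end{proof}

\begin{rem}\label{rem:slide2}
The $m$-truncated detector runs separate recursions for each $t_k$. Give each of the $2n$ recursions its own threshold and its own two-cell index. Update the forward index for $t_k-m\le s\le t_k$ and the backward index for $t_k<s\le t_k+m+1$, and hold them constant otherwise. The proof of part ii) then expresses the joint distribution function of the $2n$ difference metrics through a finite product of matrices of order $2\cdot4^n$.
\end{rem}

\subsection{Ties between neighboring reliabilities}

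The singular part of the law does not vanish at high signal-to-noise ratio.

\begin{cor}
In the setting of Theorem~\ref{thm:dicode} with $m=\infty$, let $\Delta(z)=f_1(z+1)-f_1(z-1)$, and let $\xi$ be standard Gaussian. Then
\[
\Pr\{R_t=R_{t+1}\}=\tfrac12\E\{\Delta(\sigma\xi)\Delta(-\sigma\xi)\}+\tfrac12\E\{\Delta(\sigma\xi-2)^2\}.
\]
As $\sigma\to0$, this tends to $2-\frac83\ln2\approx0.152$.
\end{cor}

\begin{proof}
Write $F=F_t$, $G=G_{t+1}$ and $Z=Z_{t+1}$. Given $(A_t,A_{t+1})=(a,a')$, these are independent and have continuous laws, with distribution functions $f_a$ and $f_{-a'}$ for $F$ and $G$. By \eqref{eq:clamp}, the two outputs are $2/\sigma^2$ times $F-c_Z(G)$ and $c_Z(F)-G$.

The outputs are opposite only if $F=G$, because $x+c_Z(x)$ is strictly increasing in $x$. They are equal exactly when $F-c_Z(F)=c_Z(G)-G$. If both sides of this equation are nonzero, then $F+G=2Z$. The events $F=G$ and $F+G=2Z$ have probability zero. So, almost surely, a tie occurs exactly when $F$ and $G$ both lie in $[Z-1,Z+1]$. Averaging over $(a,a')$ and using $f_{-1}(x)=1-f_1(-x)$ gives the formula.

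Put $u=\Phi(\xi)$, which is uniform on $(0,1)$. By \eqref{eq:f}, $f_1(1+\sigma\xi)\to2u/(1+u)$ and $f_1(-1+\sigma\xi)\to0$ as $\sigma\to0$. By bounded convergence, the second term vanishes and the first tends to
\[
\frac12\int_0^1\frac{2u}{1+u}\cdot\frac{2(1-u)}{2-u}\,du=2-\frac83\ln2 .\qedhere
\]
\end{proof}

\section{Conclusion}

Away from ties, the MLM detector has a triangular inverse that preserves volume. In nondegenerate Gaussian noise this gives the full joint law of its untruncated outputs for all FIR channels, and for the IIR channels of case (c). With white noise, i.i.d.\ uniform inputs and no a priori values, the channels $1\pm D^d$ admit closed forms.

For other channels, the densities are still expectations that must be evaluated numerically. For IIR channels with spectral nulls, Proposition~\ref{pro:limit} constructs the untruncated detector, but we have not proved a density formula for it.

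\appendix[Proof of Proposition \ref{pro:limit}]

The proof combines the matched filter threshold test of~\cite{Odl} with the barrier method for Viterbi paths~\cite{Lem}. For IIR channels the barriers are only approximate.

Reversing $a_j$ changes the pair terms of the score by at most $\Theta$, and changes the term $Y_ja_j/2$ by $|Y_j|$. So if $j\in I\setminus T$ is strong, every maximizer in the definition of $\psi^I(\beta)$ has $a_j=\sgn Y_j$.

Let $I_-$ and $I_+$ be runs of $k$ consecutive strong instants, lying before $t_1$ and after $t_n$ respectively. Let $I_0$ be the interval strictly between them. In any window $I$ containing both runs, we may fix the symbols of the runs at their forced values. The score then splits into three parts.
\begin{itemize}
\item Terms that involve a symbol of $I_0$ and no symbol outside $I_-\cup I_0\cup I_+$. Their sum is a function of $a_{I_0}$ that does not depend on the window.
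\item Terms that involve no symbol of $I_0$. The maximum of their sum does not depend on $\beta$.
\item Pair terms that cross a whole run. At most $i-k$ pairs at distance $i>k$ cross a given run. So these terms total at most $2\epsilon_k$ in absolute value, where $\epsilon_k=\sum_{i>k}(i-k)|J_i|$.
\end{itemize}
After normalization, $\psi^I$ is therefore within $4\epsilon_k$ of a function that does not depend on the window. For any two windows $I,I'$ containing both runs, with any boundary symbols,
\begin{equation}\label{eq:cauchy}
\max_\beta|\psi^I(\beta)-\psi^{I'}(\beta)|\le8\epsilon_k .
\end{equation}

Given $(A,\lambda)$ and the $V_s$ with $s<j$, the sample $Y_j$ is Gaussian with variance at least $v^2$. Whatever its mean, $j$ is strong with conditional probability at least $\theta$. Revealing disjoint blocks from left to right, we find that $m$ consecutive instants contain no strong run of length $k$ with probability at most $(1-\theta^k)^{\lfloor m/k\rfloor}$.

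Almost surely, then, runs of every length occur on both sides of $T$. Since $\sum_ii|J_i|<\infty$, we have $\epsilon_k\to0$, and \eqref{eq:cauchy} proves convergence. For an FIR channel, $\epsilon_\ell=0$, which gives $\psi^I=\psi$ for $I\supseteq I_M$. A union bound over the two sides gives \eqref{eq:tail}. \hfill$\square$

\end{document}
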